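# On growing the observation window of a point process adaptively, with applications to optimal hyperuniformity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperuniformity is a second-order property, but the tests in the literature also require control of higher-order fluctuations at large scales. The multiscale test of Hawat, Gautier, Bardenet and Lachièze-Rey observes independent realizations in windows of random size, and assumes a fourth-moment bound at every scale. We remove this assumption by letting the data decide when the window stops growing. The tail of the resulting stopping time gives the smoothed number variance exactly. This yields a test with guaranteed finite-sample level, consistent against every locally square-integrable non-hyperuniform process, and an unbiased estimator of the structure factor at the origin. For bounded local counts and smoothness $\alpha\le2$, the observed volume needed to detect $S(0)\ge s$ has exact order $s^{-1-d/\alpha}$, and the volume needed to estimate $S(0)$ within $s$ has exact order $s^{-2-d/\alpha}\log(1/s)$. Our rule attains both. With cubes or balls chosen independently of the data, the exact orders are $s^{-1-2d/\alpha}$ and $s^{-2-2d/\alpha}$.

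## 1 Introduction

A stationary point process is *hyperuniform* when the variance of its number of points in a large ball is negligible compared with the volume of the ball (Torquato, 2018). Under mild conditions, this means that its structure factor $S$ vanishes at the origin. For many models the property can only be investigated on samples, and so calls for a statistical test.

Hawat, Gautier, Bardenet and Lachièze-Rey (2023), henceforth HGBL, base such a test on their Proposition 3. They observe independent realizations in windows whose sizes are drawn independently of the data, cap an estimator of $S$, and debias it with a coupled sum. A fourth-moment bound at all scales ensures that the cap does not erase the signal. Without it, the variance could be carried by rare large regions of atypical density, which a blindly chosen window seldom contains.

In this paper the window searches for those regions. We obtain

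- (i) a stopping rule whose tail equals the smoothed number variance, assuming only local second moments;
- (ii) a test with guaranteed level at every sample size, and an integrable coupled sum with mean exactly $S(0)$, both free of the fourth-moment bound;
- (iii) matching upper and lower bounds on the observed volume, which show that the rule is optimal and beats every data-independent choice of cubes or balls by a polynomial factor.

Our null hypothesis includes a bound on the speed at which the variance decays, and that speed may be arbitrarily slow. HGBL impose no such bound. We show, however, that their proposition does not hold as stated, and that some restriction of the null hypothesis is unavoidable.

Section 2 gives the background. Section 3 introduces the stopping rule, and Section 4 derives the estimator and the test. Section 5 contains the optimality theorem, and Section 6 discusses limitations. The longer proofs are in the appendices.

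**Related work.** Klatt, Last and Henze (2026) build a likelihood ratio test on a Fourier central limit theorem and an expansion of $S$ with known exponent, and calibrate it by simulation. Björklund (2026a) assumes a central limit theorem at almost every frequency and an expansion with given exponents and remainder bound. He proves validity and consistency in an iterated limit. For $\alpha$-Hölder structure factors with $\alpha\le2$, Mastrilli (2025) shows that the minimax estimation error in a window of volume $n$ is $n^{-\alpha/(2\alpha+d)}$, provided the reduced cumulant measures up to order four have bounded total variation. These works use a single pattern. Like HGBL, we use independent realizations, and we need no cumulant bound, Gaussian limit, mixing or ergodicity.

One step of our rule is a rejection step of the kind used by Tang (2019) to sample from a linear combination of vectors. The random doubling of the window recalls Neal (2003). To our knowledge, iterating this step across the scales of a stationary process is new. Our lower bounds embed a mixture of biased coins in a point process. Adaptive sampling of such mixtures was studied, for other functionals, by Jamieson, Haas and Recht (2016) and by Lee and Valiant (2021).

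**Notation.** We write $Q=[-1/2,1/2)^d$, $\mathcal X(W)$ for the number of points in $W$, and $\hat f(k)=\int f(x)e^{-i\langle k,x\rangle}dx$. The constant $C$ may change from line to line, and $\asymp$ means equality up to positive constant factors.

## 2 Point processes and hyperuniformity

### 2.1 The structure factor

We normalize the intensity to one and work under one of two assumptions.

**Assumption A1.** $\mathcal X$ is a simple stationary point process of $\mathbb R^d$ with intensity $1$, and $\mathbb E[\mathcal X(Q)^2]<\infty$.

**Assumption A2.** In addition to A1, the pair correlation function $g$ exists and $g-1$ is integrable.

Under A1, there is a measure $\mathcal S$ such that $\operatorname{Var}\sum_{x\in\mathcal X}f(x)=(2\pi)^{-d}\int|\hat f|^2d\mathcal S$ for smooth compactly supported $f$. It satisfies $\mathcal S(B(0,r))=O(r^d)$ as $r\to\infty$ (Daley and Vere-Jones, 2003, Section 8.2). The process is hyperuniform if and only if $\mathcal S(B(0,r))=o(r^d)$ as $r\to0$ (Björklund and Hartnick, 2024, Proposition 3.3).

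Assumption A2 is the setting of HGBL. There $\mathcal S$ has the continuous density $S=1+\widehat{g-1}$, and hyperuniformity means $S(0)=0$.

### 2.2 Smoothing the number variance

Let $U_1,U_2,\dots$ be independent and uniform on $Q$, and let $t$ be the density of $\sum_{i\ge1}2^{-i}U_i$, as in Fabius (1966). This function is even, supported in $\overline Q$, and bounded by $2^d$. It is smooth, because $\hat t$ decays faster than any power.

Put $t_j(x)=2^{-jd}t(2^{-j}x)$, and let $u_j$ be the uniform density on $2^jQ$. By construction, $t_{j+1}=u_j*t_j$. The density fluctuations
$$D_j(x)=\sum_{y\in\mathcal X}t_j(x-y)-1$$
therefore satisfy
$$D_{j+1}=u_j*D_j. \tag{1}$$
With $c=\int t^2$, the *smoothed number variance* at scale $2^j$ is
$$v_j=c^{-1}2^{jd}\,\mathbb E[D_j(0)^2].$$
It is the mean, at wavevector $0$, of the directly debiased tapered estimator surveyed by HGBL.

**Proposition 1.**

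1. Under A1, $\mathcal X$ is hyperuniform if and only if $v_j\to0$.
2. Under A2, $v_j\to S(0)$ and $\sum_j|v_{j+1}-v_j|<\infty$.
3. If moreover $|S(k)-S(0)|\le L\|k\|^\alpha$ for all $k$, then $|v_j-S(0)|\le c_\alpha L2^{-j\alpha}$, where $c_\alpha$ depends only on $\alpha$ and $d$.

*Proof.* We have $v_j=\int2^{jd}\kappa(2^jk)\,\mathcal S(dk)$, where $\kappa=|\hat t|^2/((2\pi)^dc)$ is a rapidly decreasing probability density. Item 3 follows, with $c_\alpha=\int\|k\|^\alpha\kappa(k)dk$.

Since $\kappa$ is bounded below near $0$, $v_j\to0$ implies $\mathcal S(B(0,r))=o(r^d)$. Conversely, under hyperuniformity, $\mathcal S(B(0,r))/r^d$ is bounded on $(0,\infty)$ and tends to $0$ at $0$. The bound $\kappa\le C\sum_{i\ge0}2^{-i(d+1)}\mathbf 1_{B(0,2^i)}$ then gives
$$v_j\le C\sum_{i\ge0}2^{-i}\,\frac{\mathcal S(B(0,2^{i-j}))}{2^{(i-j)d}}\longrightarrow0 .$$

Under A2, $v_j=1+\int(g(x)-1)\phi(2^{-j}x)dx$, where $\phi=t*t/c$ is Lipschitz, compactly supported, and equal to $1$ at $0$. Hence $v_j\to S(0)$. The nonzero terms of $\sum_j|\phi(2^{-j-1}x)-\phi(2^{-j}x)|$ are dominated by a geometric series, uniformly in $x$. This completes item 2. ∎

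### 2.3 Observation procedures and their limits

A *procedure* has access to independent copies $\mathcal X_1,\mathcal X_2,\dots$ of $\mathcal X$ and to an independent random seed. A *query* $(a,z)\in\mathbb N\times\mathbb Z^d$ returns $\mathcal X_a\cap(z+Q)$. Each query, and the decision to stop, may depend on the seed and on earlier answers. The *cost* is the number of queries, that is, the observed volume. Observing a cube of integer side $\ell$ costs at most $(2\ell)^d$.

A procedure is *blind* if the seed alone selects finitely many copies and one cube or ball in each, and the queried cells are those that meet these windows. Any method based on a single pattern in a cube or a ball is blind. So is the test of HGBL with such windows, which we now recall.

Let $\widehat S_j$ be, for instance, the scattering intensity at the smallest allowed wavevector of the $j$th window of an increasing sequence. HGBL set $Y_j=1\wedge\widehat S_j$ and use the coupled sum of Rhee and Glynn (2015),
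$$Z=\sum_{j=0}^{M'}\frac{Y_j-Y_{j-1}}{\mathbb P(M'\ge j)},\qquad Y_{-1}=0, \tag{2}$$
where $M'$ is an independent random integer with unbounded support. Their Proposition 3 states that, under A2, $M'\in L^p$ implies $Z\in L^p$. It further states that $\mathbb E Z=0$ for hyperuniform processes, and that $\mathbb EZ\ne0$ for non-hyperuniform processes satisfying
$$\sup_j\mathbb E[\widehat S_j^{\,2}]<\infty. \tag{3}$$

Their proof bounds $|Z|$ by a multiple of $M'/F(M')$, where $F(j)=\mathbb P(M'\ge j)$. This bound is never integrable, since $\sum_j\mathbb P(M'=j)/F(j)=\infty$. The next result shows that the gap cannot be filled.

**Proposition 2.** Consider any sequence of testing procedures whose rejection probability tends to $1$ for every non-hyperuniform stationary determinantal process satisfying A2 and (3). Then, for some hyperuniform determinantal process satisfying A2 and (3), the rejection probability has upper limit $1$.

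The proof is in Appendix A. The case $p=2$ of the statement of HGBL would give, through the central limit theorem, a consistent test with asymptotic size below $1$. That case therefore fails for every square-integrable $M'$.

## 3 A window that grows with the data

Let $V_0,V_1,\dots$ be independent, uniform on $Q$, and independent of $\mathcal X$. Define
$$x_0=0,\qquad x_{j+1}=x_j+2^jV_j,\qquad W_j=x_j+2^j\overline Q .$$
The cubes $W_j$ are nested. Fix $K>0$ and set
$$a_0=1\wedge\frac{D_0(0)^2}{K},\qquad a_{j+1}=\frac{D_{j+1}(x_{j+1})^2}{(u_j*D_j^2)(x_{j+1})},$$
with $0/0=0$. By (1) and Jensen's inequality, $a_j\in[0,1]$. Moreover, $a_j$ can be computed from $\mathcal X\cap W_j$.

A *run* proceeds as follows. For $j=0,1,\dots$, observe $\mathcal X\cap W_j$ and toss a coin with success probability $a_j$. Stop at the first failure, and call its index $M\in\{0,1,\dots,\infty\}$. Thus the window tends to keep growing while an excess or deficit of points persists, and to stop once the fluctuation averages out. Finally, put $H=K\vee D_0(0)^2$.

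**Theorem 3.** Under A1, for all $j,J\ge0$,
$$\mathbb E[H\,\mathbf 1_{M>j}]=c\,2^{-jd}v_j, \tag{4}$$
$$0\le c\,2^{-jd}v_j-K\,\mathbb P(M>j)\le\mathbb E[(D_0(0)^2-K)_+], \tag{5}$$
$$\mathbb E|W_{M\wedge J}|\le1+\frac{2^dc}{K}\sum_{j<J}v_j. \tag{6}$$
In particular, $\mathcal X$ is hyperuniform if and only if $2^{jd}\,\mathbb E[H\mathbf 1_{M>j}]\to0$.

*Proof.* We show by induction that, for every measurable $f\ge0$ on configurations,
$$\mathbb E[Ha_0\cdots a_j\,f(\mathcal X-x_j)]=\mathbb E[D_j(0)^2f(\mathcal X)]. \tag{7}$$
The case $j=0$ is the identity $Ha_0=D_0(0)^2$.

For the induction step, write $a_{j+1}=r(\mathcal X-x_{j+1})$, with $r(\mathcal X)=D_{j+1}(0)^2/(u_j*D_j^2)(0)$. Integrating out $V_j$, applying (7), and then using stationarity, we get
$$\begin{aligned}
\mathbb E[Ha_0\cdots a_{j+1}f(\mathcal X-x_{j+1})]
&=\int u_j(z)\,\mathbb E[D_j(0)^2\,(rf)(\mathcal X-z)]\,dz\\
&=\int u_j(z)\,\mathbb E[D_j(-z)^2\,(rf)(\mathcal X)]\,dz\\
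&=\mathbb E[(u_j*D_j^2)(0)\,r(\mathcal X)f(\mathcal X)].
\end{aligned}$$
The numerator of $r$ vanishes whenever its denominator does, so the last line equals $\mathbb E[D_{j+1}(0)^2f(\mathcal X)]$. This proves (7).

Taking $f=1$ gives (4). Since $H-K=(D_0(0)^2-K)_+$, (5) follows. Finally, $|W_{M\wedge J}|\le1+\sum_{j<J}2^{(j+1)d}\mathbf 1_{M>j}$, and (5) gives (6). ∎

If $\mathcal X(Q)\le B$ almost surely, as for a hard-core process, then $K=4^dB^2$ gives $H=K$. Under A2, the structure factor at the origin is then a tail constant of the stopping time:
$$S(0)=\frac Kc\,\lim_{j\to\infty}2^{jd}\,\mathbb P(M>j).$$

## 4 An unbiased estimator and a finite-sample test

Perform $A$ independent runs on independent realizations, interrupting each after level $J$. For $j\le J$, define
$$N_j=\sum_{a=1}^A\mathbf 1_{M_a>j},\qquad \widehat v_{j,A}=\frac{2^{jd}}{cA}\sum_{a=1}^AH_a\mathbf 1_{M_a>j}.$$
The count $N_j$ is binomial, and $\mathbb E\,\widehat v_{j,A}=v_j$ by (4).

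### 4.1 Repairing the coupled sum

We use the inequality of von Bahr and Esseen (1965): for centered i.i.d. variables and $1\le r\le2$, $\mathbb E|\sum_{a\le A}\xi_a|^r\le2A\,\mathbb E|\xi_1|^r$.

**Proposition 4.** Assume A2, and $\mathbb E[\mathcal X(Q)^p]<\infty$ for some $p>2$. Define $Z$ by (2), with $Y_j=\widehat v_{j,A_j}$ and $A_j=2^{j^2}$. Then, for every law of $M'$ with unbounded support, $Z$ is integrable and $\mathbb EZ=S(0)$.

*Proof.* Let $r=2\wedge(p/2)>1$. Since $H\in L^r$, we have $\|Y_j-v_j\|_r\le C2^{jd}A_j^{1/r-1}$, which is summable. Together with Proposition 1(2), this gives $\mathbb E|Z|\le\sum_j\mathbb E|Y_j-Y_{j-1}|<\infty$. By Fubini's theorem, $\mathbb EZ=\lim_jv_j=S(0)$. ∎

Thus $\mathbb EZ=0$ if and only if $\mathcal X$ is hyperuniform. There is no cap, and a moment condition on one unit cube replaces (3). In exchange, $Z$ uses a random number of realizations.

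### 4.2 A multiscale binomial test

Fix a sequence $\omega_j\to0$ of nonnegative numbers, and consider the null hypothesis
$$\mathrm H_0:\quad v_j\le\omega_j\ \text{ for all }j .$$
By Proposition 1, every hyperuniform process satisfies $\mathrm H_0$ for some $\omega$, and no other process satisfies it for any $\omega$. For example, $S(k)\le L\|k\|^\alpha$ implies $\mathrm H_0$ with $\omega_j=c_\alpha L2^{-j\alpha}$.

Let $\pi_j=1\wedge(c2^{-jd}\omega_j/K)$ and $G_j(n)=\mathbb P(\mathrm{Bin}(A,\pi_j)\ge n)$. Given $\zeta\in(0,1)$, reject $\mathrm H_0$ if $G_j(N_j)\le\zeta2^{-j-1}$ for some $j\le J$.

**Theorem 5.** Assume only A1.

1. Under $\mathrm H_0$, the rejection probability is at most $\zeta$, for all $A$, $J$ and $K$.
2. If $\mathcal X$ is not hyperuniform, the rejection probability tends to $1$ as $J$, $K$ and $A/K$ tend to infinity.

*Proof.* Under $\mathrm H_0$, (5) gives $\mathbb P(M>j)\le\pi_j$. Each $G_j(N_j)$ is therefore a valid $p$-value, and a union bound proves item 1.

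If $\mathcal X$ is not hyperuniform, fix $j$ with $v_j>\omega_j$. By (5), $K\,\mathbb P(M>j)\to c2^{-jd}v_j$. By Chebyshev's inequality, $(K/A)N_j\to c2^{-jd}v_j$ and $(K/A)\mathrm{Bin}(A,\pi_j)\to c2^{-jd}\omega_j$, both in probability. Hence $G_j(N_j)\to0$ in probability. ∎

Under A2, taking $J\le K$ keeps the expected volume per realization bounded, by (6).

If asymptotic validity is enough, no exponent or constant has to be known. Test only level $J$, rejecting when $G_J(N_J)\le\zeta$, with $\omega_J=1/J$, $K=2^{J^2}$ and $A=JK2^{Jd}$. For any process whose structure factor vanishes like a power, the size is at most $\zeta$ once $J$ is large. Under the assumptions of Proposition 4, the right side of (5) is $o(2^{-Jd})$. Hence $2^{Jd}KN_J/(cA)\to S(0)$ in probability, and this version is consistent as $J\to\infty$.

## 5 A quantitative comparison of observation procedures

We now determine how much volume has to be observed. Fix $0<\alpha\le2$, $L\ge2$, $B\ge2^{d+1}$ and $0<\zeta<1/2$.

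**Assumption A3.** In addition to A2, $\mathcal X(Q)\le B$ almost surely, and $|S(k)-S(0)|\le L\|k\|^\alpha$ for all $k$.

Let $\mathcal C$ be the class of processes satisfying A3. We consider two tasks, each to be carried out uniformly over $\mathcal C$.

- *Testing at separation $s$*: reject with probability at most $\zeta$ if $S(0)=0$, and at least $1-\zeta$ if $S(0)\ge s$.
- *Estimating within $s$*: return a number within $s$ of $S(0)$ with probability at least $1-\zeta$.

The *optimal cost* of a task is the infimum of $\sup_{\mathcal C}\mathbb E[\text{cost}]$ over the procedures that carry it out.

**Theorem 6.** As $s\to0$, the optimal costs have the following exact orders, with constants depending only on $d,\alpha,L,B,\zeta$.

| | All procedures | Blind procedures |
|---|---|---|
| Testing at separation $s$ | $s^{-1-d/\alpha}$ | $s^{-1-2d/\alpha}$ |
| Estimating within $s$ | $s^{-2-d/\alpha}\log(1/s)$ | $s^{-2-2d/\alpha}$ |

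The runs of Section 3 attain both orders in the first column.

The proof is in Appendix B. With volume $n$, the best estimation error is thus $(n/\log n)^{-\alpha/(2\alpha+d)}$. Up to the logarithm, this is the rate that Mastrilli (2025) obtains under cumulant bounds. On $\mathcal C$, where no such bound is imposed, the logarithm cannot be removed, and blind procedures achieve only $n^{-\alpha/(2\alpha+2d)}$.

Theorem 6 also determines which moments an unbiased estimator can have at finite cost.

**Corollary 7.** Let $q>1$. There is a procedure whose output $Z$ satisfies $\mathbb EZ=S(0)$ on $\mathcal C$, with $\mathbb E|Z|^q$ and the expected cost both bounded on $\mathcal C$, if and only if
$$q<q^*=\frac{2\alpha+d}{\alpha+d}.$$

*Proof.* Note that $q^*<2$. If $q<q^*$, choose $\beta$ with $d+2\alpha<\beta<\alpha q/(q-1)$. Use (2) with $Y_j=\widehat v_{j,A_j}$, $K=4^dB^2$, $A_j=\lceil2^{j(d+2\alpha)}\rceil$ and $\mathbb P(M'\ge j)=2^{-\beta j}$. Proposition 1(3) and the variance bound (8) below give $\|Y_j-S(0)\|_2\le C2^{-j\alpha}$. By Minkowski's inequality and (6),
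$$\|Z\|_q\le C\sum_j2^{j\beta(1-1/q)-j\alpha},\qquad \mathbb E[\text{cost}]\le C\sum_j(j+1)2^{j(d+2\alpha-\beta)}.$$
Both series converge, and $\mathbb EZ=S(0)$ as in Proposition 4.

Conversely, suppose such a procedure exists for some $q\ge q^*$. By the von Bahr–Esseen inequality, the mean of $A$ independent outputs has $L^{q^*}$ error at most $CA^{-\alpha/(2\alpha+d)}$. This estimates within $s$ at cost $O(s^{-2-d/\alpha})$, contradicting Theorem 6. ∎

Unbounded counts with exponential tails cost only logarithms. Replace $\mathcal X(Q)\le B$ in A3 by $\mathbb E\,e^{\mathcal X(Q)/B}\le e$, take $K=C\log^2(1/s)$, and use the statistic $2^{Jd}KN_J/(cA)$ in Appendix B.1. By (5), the additional bias is $o(s)$ for $C$ large, so the costs in the first column increase by a factor $O(\log^2(1/s))$. For suitable $L$ and $B$, this larger class contains the rescaled Poisson, Thomas and Ginibre processes.

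## 6 Summary and discussion

Stopping the window according to the data turns the number variance into the tail of a stopping time. Inference on hyperuniformity then reduces to inference on binomial proportions, with no assumption on large-scale fluctuations beyond second order, and at the optimal order of cost.

The method needs independent realizations that can be inspected progressively. It does not replace single-pattern tests, which can be cheaper when their distributional assumptions hold. We have not optimized the constants or run numerical experiments.

Knowledge of the intensity is not essential to Theorem 3. If $D_j$ is replaced by the difference of its values on two independent copies, the centering cancels and the proof of (7) is unchanged. The exact costs for local counts with only polynomial moments remain open, as do those for data-independent windows of arbitrary shape.

## Appendix A: Proof of Proposition 2

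We use Baire's theorem. Björklund (2026b) applies category arguments to hyperuniformity in a different space.

Let $\mathcal F$ be the set of measurable $f:[-2\pi,2\pi]^d\to[0,1]$ with $\int f=(2\pi)^d$. It is compact and metrizable in the weak topology of $L^2$. The kernel
$$\Gamma_f(x,y)=(2\pi)^{-d}\int f(k)e^{i\langle k,x-y\rangle}dk$$
defines a locally trace class operator between $0$ and the identity, hence a stationary determinantal process (Soshnikov, 2000). This process has intensity $1$ and $g(x)=1-|\Gamma_f(x,0)|^2$. So A2 holds and $S(0)=(2\pi)^{-d}\int f(1-f)$. In particular, the process is hyperuniform exactly when $f$ is an indicator.

To check (3), let $h$ be real with $|h|\le\mathbf 1_W$. Each cumulant of $\sum_{x\in\mathcal X}h(x)$ is a fixed linear combination of traces $\operatorname{Tr}(h^{i_1}\Gamma_f\cdots h^{i_l}\Gamma_f)$ (Soshnikov, 2002). Each trace has modulus at most $\operatorname{Tr}(\mathbf 1_W\Gamma_f\mathbf 1_W)=|W|$. At an allowed wavevector, the real and imaginary parts of the Fourier sum are centered, so their fourth moments are $O(|W|+|W|^2)$. This gives (3).

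The indicators form the set $\bigcap_n\{\int f^2>(2\pi)^d-1/n\}$, which is a $G_\delta$ by weak lower semicontinuity of the norm. They are dense: cut the domain into small cubes, and replace $f$ on each by an indicator with the same integral. The non-indicators are also dense, as one sees by mixing $f$ with the constant $2^{-d}$.

If $f_n\to f$ weakly, the correlation functions converge pointwise, and they are bounded by $1$ by Hadamard's inequality. On a bounded window, the inclusion–exclusion series for the Janossy densities then converge by dominated convergence. By Scheffé's lemma, the laws restricted to that window converge in total variation.

The probability that a test rejects while querying only the first $n$ copies, within distance $n$ of the origin, is therefore continuous in $f$. Its supremum over $n$ is the rejection probability, which is thus lower semicontinuous. Hence the sets
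$$O_n=\{f:\text{ some test of index at least }n\text{ rejects with probability}>1-1/n\}$$
are open. They contain every non-indicator, so they are dense. By Baire's theorem, $\bigcap_nO_n$ contains an indicator. ∎

## Appendix B: Proof of Theorem 6

### B.1 Upper bounds

Take $K=4^dB^2$. Then $H=K$ and, by (1), $D_j(0)^2\le K$ almost surely for every $j$. Since $v_0\le K/c$, Proposition 1(3) shows that $S(0)$ and all the $v_j$ are bounded uniformly on $\mathcal C$.

The estimator $\widehat v_{j,A}$ is an average of $A$ independent variables with mean $v_j$ and values in $[0,K2^{jd}/c]$. So is the blind average of $A$ copies of $2^{jd}D_j(0)^2/c$. Writing $\widehat v$ for either average,
$$\operatorname{Var}\widehat v\le\frac{K2^{jd}v_j}{cA}. \tag{8}$$

Take $j=J$, the least integer with $c_\alpha L2^{-J\alpha}\le s/4$. Then $2^{Jd}\asymp s^{-d/\alpha}$ and $|v_J-S(0)|\le s/4$. A blind copy costs $O(2^{Jd})$. By (6), a run has expected cost $O(J)$. If $S(0)=0$, then $\sum_jv_j\le C$, and a run has expected cost $O(1)$.

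*Estimation.* By (8) and Chebyshev's inequality, $A=\lceil C2^{Jd}/s^2\rceil$ suffices. Multiplying by the cost of a run, or of a blind copy, gives both upper bounds.

*Testing.* Reject when $\widehat v\ge s/2$. If $S(0)=0$, then $v_J\le s/4$, and an error requires $|\widehat v-v_J|\ge s/4$. If $S(0)\ge s$, then $v_J\ge3s/4$, and an error requires $|\widehat v-v_J|\ge v_J/3$. By (8), each error has probability at most $12K2^{Jd}/(cAs)$. This is below $\zeta/2$ for $A=\lceil C2^{Jd}/s\rceil$, which gives the blind bound.

With runs, we also stop and reject as soon as the total cost exceeds $C'A$. For $C'$ large, Markov's inequality shows that this adds at most $\zeta/2$ to the rejection probability when $S(0)=0$. It cannot decrease the power. The cost is now always $O(A)=O(s^{-1-d/\alpha})$.

### B.2 A family of block processes

Let $s$ be small, let $R$ be the largest even integer with $9sR^\alpha\le1$, and put $m=R^d\asymp s^{-d/\alpha}$. Define three cubes of lattice sites,
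$$\Lambda^-=\{0,\dots,R-1\}^d,\qquad\Lambda^0=\Lambda^-+Re_1,\qquad\Lambda^+=\Lambda^-+2Re_1 .$$
Tile $\mathbb Z^d$ periodically with translates of their union $\Lambda$, called *blocks*. Give the sites centered marks $\epsilon_z\in\{-1,0,1\}$, with the mark vectors of different blocks i.i.d.

Place $1+\epsilon_z$ independent uniform points in $z+Q$. Then shift the whole pattern by an independent uniform vector of $[0,3R)\times[0,R)^{d-1}$. With zero marks, this is the cloaked lattice of Klatt, Kim and Torquato (2020). In general, the process is simple and stationary, has intensity $1$, and satisfies $\mathcal X(Q)\le2^{d+1}$.

For a real test function $f$, put $\bar f(y)=\int_{y+Q}f$. Conditioning on the shift and the marks gives
$$\operatorname{Var}\sum_{x\in\mathcal X}f(x)=\int f^2-\int\bar f^{\,2}+\frac1{3m}\int\mathbb E\Big(\sum_{z\in\Lambda}\epsilon_z\bar f(z+y)\Big)^2dy .$$
With $\psi=|\widehat{\mathbf 1_Q}|^2$, Plancherel's identity yields
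$$S(k)=1-\psi(k)+\frac{\psi(k)}{3m}\,\mathbb E\Big|\sum_{z\in\Lambda}\epsilon_ze^{-i\langle k,z\rangle}\Big|^2. \tag{9}$$
Thus $S-1$ is the Fourier transform of a bounded compactly supported function, and A2 holds.

Write $\Delta(k)=|\sum_{z\in\Lambda^-}e^{-i\langle k,z\rangle}|^2$, so that $\psi(k)\Delta(k)=m^2\psi(Rk)$. Since $0\le1-\psi(k)\le1\wedge(\|k\|^2/12)$ and $\alpha\le2$,
$$|\psi(k)-1|\le\|k\|^\alpha,\qquad|\psi(k)\cos(2k_1)-1|\le3\|k\|^\alpha. \tag{10}$$

Consider a procedure with worst-case expected cost $n<\infty$. Add to its seed the shifts of all copies, and two uniform candidate positions for each site. A query can then be answered by revealing at most $2^d$ marks. We may therefore regard the procedure as revealing marks one at a time, at most $2^dn$ of them on average.

Call a block *bridged* if marks are revealed in both of its outer cubes $\Lambda^\pm$. For a blind procedure, the set of revealed sites is a function of the seed. If a copy receives $\nu\ge1$ queries, its revealed sites have diameter at most $C\nu^{1/d}$. Either this bound is below $R$ and no block is bridged, or the sites meet at most $C\nu/m$ blocks. Hence, for blind procedures,
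$$\mathbb E[\#\text{bridged blocks}]\le Cn/m. \tag{11}$$

### B.3 Lower bounds for testing

Let $\theta\in\{-1,1\}$, and declare each block *active* with probability $\eta=3s/(4m)$. An active block receives a fair sign $\sigma$, and has marks $\sigma$ on $\Lambda^-$ and $\theta\sigma$ on $\Lambda^+$. All other marks are zero. By (9),
$$S(k)=1-\psi(k)+\frac s2\,\psi(Rk)\big(1+\theta\cos(2Rk_1)\big).$$
So $S(0)=0$ for $\theta=-1$, and $S(0)=s$ for $\theta=1$. By (10), $|S(k)-S(0)|\le(1+2sR^\alpha)\|k\|^\alpha$, so both processes belong to $\mathcal C$. The laws of the output of a valid test under the two processes are at total variation distance at least $1-2\zeta$.

*All procedures.* Couple the two experiments through the same seed, activities and signs. They agree until a mark of an active block is revealed. Each newly visited block is active with probability $\eta$, independently of the past. Therefore $1-2\zeta\le2^d\eta n$, that is, $n\ge m/(Cs)$.

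*Blind procedures.* Given the seed, the marks revealed in different blocks are independent. In a block that is not bridged, their law does not depend on $\theta$. In a bridged block, the two laws are within $\eta$ in total variation. By (11), $1-2\zeta\le C\eta n/m$, that is, $n\ge m^2/(Cs)$.

### B.4 Lower bounds for estimation

Let $\gamma=1/(2(m-1))$ and $0\le\theta\le1/2$. Each block receives, independently,

- an amplitude $\mu\in[0,1]$ with $\mathbb E\mu^2=\gamma$, whose law is chosen below;
- signs $(\sigma^-,\sigma^+)\in\{-1,1\}^2$, with probabilities $(1+\theta\sigma^-\sigma^+)/4$;
- marks on $\Lambda^0$, uniform among the $\pm1$ vectors with sum zero.

Given these, the marks on $\Lambda^\pm$ are independent, take values in $\{-1,1\}$, and have mean $\sigma^\pm\mu$.

Two distinct marks have covariance $\gamma$ within an outer cube, $-2\gamma$ within $\Lambda^0$, and $\theta\gamma$ across the two outer cubes. The within-cube covariances cancel in (9), where the expectation equals $3m+2\theta\gamma\Delta(k)\cos(2Rk_1)$.

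We compare the law $P_0$, with $\theta=0$, to the law $P_1$, with $\theta=9s(m-1)/m$. From now on $\theta$ denotes the latter value. The two structure factors are
$$S\equiv1\qquad\text{and}\qquad S(k)=1+3s\,\psi(Rk)\cos(2Rk_1).$$
Both processes belong to $\mathcal C$, by (10). An estimator within $s$ distinguishes them with error probabilities at most $\zeta$.

**The likelihood ratio.** Add the marks of the middle cubes to the seed, and call the sequence of the other revealed marks the *record*. For a block $b$, set
$$\ell_b^\pm(\sigma)=\prod_z\frac{1+\sigma\mu_b\epsilon_z}2,\qquad h_b^\pm=\frac{\ell_b^\pm(1)-\ell_b^\pm(-1)}{\ell_b^\pm(1)+\ell_b^\pm(-1)},$$
where $z$ ranges over the revealed sites of its cube $\Lambda^\pm$.

Each site is selected as a function of the seed and of earlier marks. Conditionally on the seed and on the amplitudes, which the procedure does not see, a record therefore has $P_1$-probability
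$$\prod_b\sum_{\sigma^-,\sigma^+}\frac{1+\theta\sigma^-\sigma^+}4\,\ell_b^-(\sigma^-)\,\ell_b^+(\sigma^+). \tag{12}$$
Its $P_0$-probability is obtained by setting $\theta=0$. The likelihood ratio of the triple (seed, amplitudes, record) is thus $\prod_b(1+\theta h_b^-h_b^+)$.

Under $P_0$, $h_b^-h_b^+$ is the conditional mean of $\sigma_b^-\sigma_b^+$ given this triple, so it is centered. We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and the number of visited blocks is integrable. Pinsker's inequality then gives
$$2(1-2\zeta)^2\le-\sum_b\mathbb E_0\log(1+\theta h_b^-h_b^+)\le\theta^2\sum_b\mathbb E_0[(h_b^-h_b^+)^2]. \tag{13}$$

**Blind procedures.** Let $\mu=1$ with probability $\gamma$, and $\mu=0$ otherwise. Then $|h_b^-h_b^+|\le1$, and the product vanishes unless $b$ is bridged and $\mu_b=1$. These two events are independent. By (11), the right side of (13) is at most $C\theta^2\gamma n/m$. Hence $n\ge m^2/(Cs^2)$.

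**All procedures.** We spread the amplitude over $I=\lfloor\log_4(m/2)\rfloor$ scales. Let
$$\mathbb P(\mu=2^{-i})=\gamma4^i/I,\qquad1\le i\le I,$$
and let $\mu=0$ otherwise. Then $\mathbb E\mu^2=\gamma$, and $\mathbb P(\mu\ne0)\le m/(3(m-1))\le1/2$.

Fix a block $b$. Let $T^\pm$ be the running sums of the marks revealed in its outer cubes. Let $T_*$ be the largest value ever taken by $|T^-|\vee|T^+|$, and let $\nu_b$ be the final number of these marks. Write $\mathbb E^{(i)}$ and $\mathbb E^\circ$ for expectation under $P_0$ given $\mu_b=2^{-i}$ and $\mu_b=0$, respectively.

If $\mu_b=0$, then $h_b^\pm=0$. If $\mu_b=2^{-i}$, then $h_b^\pm=\tanh(\lambda_iT^\pm)$ at the final time, where $\lambda_i=\operatorname{artanh}2^{-i}\le2^{1-i}$. In that case
$$(h_b^-h_b^+)^2\le16\,\Phi_i,\qquad\text{where }\Phi_i=1\wedge(2^{-i}T_*)^4 .$$

Stop the record when $|T^-|\vee|T^+|$ first equals $2^i$, or at its end if this never happens. Given the seed, the stopped record determines $\Phi_i$. Formula (12) with $\theta=0$ also applies to the stopped record. It shows that the probability of this record under $\mu_b=2^{-i}$ is at most
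$$\cosh(\lambda_iT^-)\cosh(\lambda_iT^+)\le\cosh^2(2)$$
times its probability under $\mu_b=0$. Therefore $\mathbb E^{(i)}\Phi_i\le\cosh^2(2)\,\mathbb E^\circ\Phi_i$.

Summing over scales involves two geometric series:
$$\sum_{i\ge1}4^i\Phi_i\le\sum_{2^i\le T_*}4^i+T_*^4\sum_{2^i>T_*}4^{-i}\le\frac83T_*^2 .$$

Given $\mu_b=0$, the outer marks of $b$ are fair signs, independent of each other and of everything else. So $T^\pm$ are martingales, whose quadratic variations add up to $\nu_b$. Doob's inequality and $\mathbb P(\mu_b=0)\ge1/2$ give $\mathbb E^\circ T_*^2\le4\,\mathbb E^\circ\nu_b\le8\,\mathbb E_0\nu_b$. Combining these bounds,
$$\mathbb E_0[(h_b^-h_b^+)^2]\le\frac{16\gamma}I\sum_{i=1}^I4^i\,\mathbb E^{(i)}\Phi_i\le\frac{C\gamma}I\,\mathbb E_0\nu_b .$$

Finally, $\sum_b\mathbb E_0\nu_b\le2^dn$, so (13) yields $1\le C\theta^2\gamma n/I$. Hence
$$n\ge\frac{mI}{Cs^2}\asymp s^{-2-d/\alpha}\log(1/s),$$
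which is the last of the four lower bounds. ∎
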